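# The optimal simulation cost of approximate Bayesian computation over convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many calls to a black-box simulator are needed, on average, to produce $K$ posterior draws whose joint law is correct to within $\eta$ in total variation. We assume that the laws of the simulated data lie in a known convex dominated class, that the likelihood is an affine functional of these laws, that the prior is atomless, and that a lower bound on the evidence is known. No regularity in the parameter is assumed. The minimax cost over all adaptive algorithms is then $K$ times an explicit two-point quantity, up to universal constant factors in the cost and the accuracy. The constants depend neither on the class nor on any dimension. The bound is attained by a rejection sampler built on a signed version of negative binomial sampling. As one application, consider $q$-dimensional densities that are analytic near the observation and bounded there by a fixed multiple of the likelihood. The optimal cost is of order $K\log^q(K/\eta)$, whereas a sampler with a deterministic budget needs at least order $\eta^{-q/(q+4)}$ calls for one draw.

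## 1 Introduction

Approximate Bayesian computation (ABC) goes back to Tavaré et al. (1997). It applies to models that can be simulated but whose likelihood cannot be evaluated. Its basic form keeps a proposed parameter when one run of the simulator lands within a tolerance $\epsilon$ of the observation. For $q$-dimensional data with a smooth density, the bias is of order $\epsilon^2$ and a draw costs of order $\epsilon^{-q}$ runs (Barber et al., 2015). Accuracy $\eta$ therefore costs $\eta^{-q/2}$ runs per draw.

Many methods try to spend these runs better. They include Markov chains (Marjoram et al., 2003), sequential proposals (Del Moral et al., 2012), regression corrections (Blum, 2010) and fitted neural surrogates (Papamakarios and Murray, 2016). Buchholz and Chopin (2019) place the parameters on a quasi-Monte Carlo (QMC) point set. This lowers the variance, but they observe that the gain disappears as $\epsilon\to0$. For small tolerances they propose a second device, related to Lee (2012): simulate at the same parameter until a prescribed number of hits has occurred. They report savings from this negative binomial rule, although a fixed number of repetitions is of little help in ordinary ABC (Bornn et al., 2017).

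These findings raise a general question: what is the smallest number of runs that any method could use? We answer it in the minimax sense for every convex dominated class of data distributions. The lower bound covers all the methods above. The matching sampler proposes from the prior and shares no simulations between draws. Its whole advantage comes from deciding when to stop simulating at a proposed parameter.

The closest result in form is the theorem of Donoho and Liu (1991), which shows that two-point problems determine the difficulty of *estimating* a linear functional over a convex class. We borrow the convex duality behind it, as developed by Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Sampling turns out to be governed by a different two-point quantity.

Sampling also requires turning signed estimates into probabilities. Tran and Kohn (2015) remove the tolerance bias with weights that may be negative, and Jacob and Thiery (2015) describe obstacles to making such weights nonnegative. Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016) perform the conversion for functions of a coin. Chen et al. (2026) use a related conversion for log-concave sampling from noisy queries to the potential or its gradient. To our knowledge, the cost of posterior sampling from a simulator has not been characterized for general convex classes.

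Section 2 defines the problem and Section 3 introduces the signed stopping rule. Section 4 states the main theorem, and Section 5 evaluates it in four examples. Section 6 compares fixed and random budgets, and Section 7 concludes. Proofs are in the Appendix.

## 2 Approximate Bayesian computation

### 2.1 Black-box models

Write $Pg=\int g\,dP$. We fix three objects.

* A convex set $\mathcal F$ of probability measures on a measurable space $\mathcal Y$, dominated by a $\sigma$-finite measure $\mu$.
* An affine map $\ell:\mathcal F\to[0,\infty)$ whose range contains $1$ and $2$.
* An atomless prior $p$ on a parameter space $\Theta$.

A *model* is a Markov kernel $\theta\mapsto P_\theta\in\mathcal F$ such that $\theta\mapsto\ell(P_\theta)$ is measurable and
$$1\le Z:=\int\ell(P_\theta)\,p(d\theta)<\infty .$$
Its posterior is $\pi(d\theta)=\ell(P_\theta)\,p(d\theta)/Z$.

Typically $\ell(P)=f(y^\star)/z$, where $f$ is the density of $P$, $y^\star$ is the observed data or summary, and $z$ is a known lower bound on the evidence. Then $\pi$ is the exact posterior given $y^\star$. The condition on the range of $\ell$ says that $z$ and $2z$ are possible likelihood values. Taking $\ell(P)$ proportional to the probability of a ball around $y^\star$ gives the usual ABC posterior instead.

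### 2.2 Samplers and their cost

A *sampler* knows $\mathcal F$, $\ell$ and $p$, but not the model. A call at $\theta$ returns a fresh draw from $P_\theta$. The sampler may use private randomness and all previous answers to choose its next call or to stop. It then outputs $K$ points of $\Theta$, which need not be points at which it called the simulator.

The sampler is *$\eta$-accurate* if, for every model, the law of its output is within $\eta$ of $\pi^{\otimes K}$ in total variation. We study
$$\mathcal C_K(\eta)=\inf_{\eta\text{-accurate samplers}}\ \sup_{\text{models}}\ \mathbb E[\text{number of calls}].$$
Only simulator calls are counted.

## 3 Signed negative binomial sampling

### 3.1 The crossing rule

Accurate kernel estimates of a density usually take negative values, so they cannot serve as acceptance probabilities. The following rule lets negative values cancel earlier positive ones.

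> **Algorithm 1 (crossing ABC).** The inputs are a kernel $k:\mathcal Y\to[-1,1]$ and a height $r\ge1$.
>
> 1. Draw $\theta\sim p$ and $U\sim\mathcal U(0,1)$, and set $X=-U$.
> 2. Draw $Y\sim P_\theta$ and add $k(Y)$ to $X$.
> 3. If $X\ge r$, output $\theta$. If $X\le0$, go to step 1. Otherwise go to step 2.

If $k$ is an indicator, a proposal whose first run is a hit is simulated until it has a prescribed number of hits. This is the negative binomial rule.

To analyse a general kernel, let $\xi_1,\xi_2,\dots$ be independent copies of a variable $\xi\in[-1,1]$ with mean $b$. Put
$$X_n=-U+\xi_1+\dots+\xi_n,\qquad T_+=\min\{n\ge1:X_n\notin(0,r)\},\qquad a_+(r)=\mathbb P(X_{T_+}\ge r).$$
Define $T_-$ and $a_-(r)$ in the same way from $-\xi$.

**Lemma 1.** *For every $r\ge1$,*
$$a_+(r)-a_-(r)=b,\qquad \mathbb ET_++\mathbb ET_-\le r+2 .$$
*If $\mathbb E\xi^2\le b$, then $a_-(1)\le2b$ and $a_-(r)\le2e^{2-r}b$.*

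Each proposal thus costs at most $r+1$ calls on average, however small its likelihood. Under the moment condition, its acceptance probability is $b$ up to an exponentially small relative error. The identities are in the spirit of the ballot theorem (Takács, 1967) and of Kac's return time formula.

### 3.2 Exact coins

The remaining error can be removed at constant cost.

**Lemma 2.** *There is a procedure which, for every $\xi\in[-1,1]$ with $\mathbb E\xi^2\le\mathbb E\xi$, returns a coin with success probability exactly $\mathbb E\xi/2$. It uses at most $144$ copies of $\xi$ on average.*

## 4 The optimal number of simulations

### 4.1 Main result

Let $P,Q\in\mathcal F$ with $\Delta=\ell(P)-\ell(Q)>0$. Define $\lambda(P,Q)$ as the infimum of the numbers $\lambda$ for which some measurable $g$ satisfies
$$Pg-Qg\ge\Delta,\qquad |g|\le\lambda,\qquad Pg^2+Qg^2\le\lambda\,\ell(P).\tag{1}$$
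Set
$$\tau_\eta(t)=\eta\Big(\frac1K+\sqrt{\frac tK}\Big),\qquad
\Lambda_K(\eta)=\sup\big\{\lambda(P,Q):\ \ell(P)\le2,\ \ \ell(P)-\ell(Q)\ge\tau_\eta(\ell(P))\big\},$$
with $\sup\emptyset=0$. One may think of $\tau_\eta(t)$ as the smallest change in a likelihood of size $t$ that is visible in $K$ draws.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every $(\mathcal F,\ell,p)$ as in Section 2.1, every $K\ge1$ and every $0<\eta\le c$,*
$$c\,K\,\Lambda_K(C\eta)\ \le\ \mathcal C_K(\eta)\ \le\ C\,K\,\Lambda_K(c\eta).$$
*The upper bound is attained by $K$ independent runs of a rejection sampler that proposes from the prior and makes at most $C$ calls per proposal on average. This sampler is valid for any prior, and on a model with normalizing constant $Z$ it costs at most $CK\Lambda_K(c\eta)/Z$.*

In the worst case, therefore, QMC designs, adaptive proposals and the reuse of simulations across draws can improve on this rejection sampler only by constant factors in cost and accuracy.

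### 4.2 The two ingredients

The lower bound rests on a limit to how fast the output of any procedure can respond to a change in the simulator. Fix $P,Q$ as above and put $R_s=(P+Q)/2+s(P-Q)$ for $|s|\le1/4$.

**Lemma 3.** *Suppose a randomized procedure reads $T$ independent draws from $R_s$, where $T$ is a bounded stopping time, and returns $D\in[-1,1]$. With $\lambda=\lambda(P,Q)$,*
$$\Big|\frac d{ds}\mathbb E_sD\Big|\le2\Delta\left(\frac{\mathbb E_sT}{\lambda}+\sqrt{\frac{\mathbb E_sT\;\mathbb E_sD^2}{\lambda\,\ell(P)}}\right).$$

The second term comes from the sequential Cramér–Rao argument, which Mendo (2019) applied to Bernoulli factories. To obtain the factor $K$ we perturb the model independently on many cells, as in Assouad's method.

For the upper bound, convexity turns kernels that work for single pairs into kernels that work for the whole class. We need one kernel for each order of magnitude of the likelihood.

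**Lemma 4.** *Let $0<\delta\le1/16$, $\nu=\delta/K$, $\tau=\tau_\delta$ and $\lambda=3\Lambda_K(\delta)<\infty$. Then $\lambda\ge1$. There are a number $t_0\in\{2,1,\frac12,\dots\}$ and functions $g_t$, indexed by the levels $t\in\{2,1,\dots,t_0\}$, with the following properties. For every $P\in\mathcal F$, writing $x=\ell(P)$, we have $t_0\le4x+32\nu$ and*
$$|g_t|\le6\lambda,\qquad Pg_t^2\le32\lambda(t+x),\qquad |Pg_t-x|\le4\tau(t)\Big(1+\frac xt\Big)\le\frac{t+x}2 .$$

The optimal sampler chooses a level from a negative binomial waiting time, and then applies Lemma 2.

### 4.3 Evaluating the two-point quantity

Let $\chi(P,Q)=\int(dP-dQ)^2/(dP+dQ)$. From (1) and the Cauchy–Schwarz inequality,
$$\lambda(P,Q)\ge\max\Big\{\frac{\Delta}{\|P-Q\|_1},\ \frac{\Delta^2}{\ell(P)\,\chi(P,Q)}\Big\}.\tag{2}$$
In the other direction, let $\nu=\eta/K$. Suppose that one function $g$ satisfies, whenever $\ell(P)\le2$,
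$$|g|\le\lambda,\qquad Pg^2\le\lambda(\ell(P)+\nu),\qquad |Pg-\ell(P)|\le\nu/4.\tag{3}$$
Using $2g$ in (1) then gives $\Lambda_K(\eta)\le16\lambda$.

The first term in (2) separates sampling from estimation. On $\{0,1,2\}$, take the laws with $P\{1\}\le1/2$ and $P\{2\}\le\alpha^2$ for a small $\alpha$, and let $\ell(P)=1+2P\{1\}+P\{2\}/\alpha$. One draw gives an unbiased estimate of $\ell$ with variance bounded uniformly in $\alpha$. Yet moving mass $\alpha^2$ from $0$ to $2$ shows that each posterior draw costs at least order $1/\alpha$ once $\eta$ is a small multiple of $\alpha$.

## 5 Examples

### 5.1 The ABC posterior at a fixed tolerance

Let $\mathcal F$ contain all laws dominated by $\mu$. Let $\ell(P)=P(B)/z$, where $z\le1/2$ and both the acceptance region $B$ and its complement have positive measure.

The choice $g=\mathbf 1_B/z$ satisfies (3) with $\lambda=1/z$. Two laws with $P(B)=2z$, $Q(B)=z$ and $\|P-Q\|_1=2z$ give a matching bound in (2). Hence $\mathcal C_K(\eta)\asymp K/z$ for small $\eta$, with universal constants. For this target, plain reject-ABC is already minimax up to a constant.

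### 5.2 Analytic densities

In this example and the next, $\mathcal Y=\mathbb R^q$, $y^\star=0$ and $\ell=f(0)/z$ for a fixed $z\le2^{-q-2}$. Densities are unrestricted outside the cube $[-1,1]^q$. Implied constants may depend on $q$, $z$ and the class, but not on $K$ or $\eta$.

For $A>1$, let $\mathcal A$ be the class of densities that agree on $(-1,1)^q$ with a holomorphic function on the unit polydisc whose modulus is at most $Af(0)$. With a suitable $A$, it contains the Gaussian mixture toy model of Buchholz and Chopin.

**Corollary 1.** *For the class $\mathcal A$, all $K\ge1$ and all small enough $\eta$,*
$$\mathcal C_K(\eta)\asymp K\log^q(K/\eta).$$

### 5.3 Hölder densities

Let $\mathcal H_\beta$ be the class of densities whose restriction to $[-1,1]^q$ has Hölder norm of order $\beta>0$ at most one. These densities may vanish at the observation.

**Corollary 2.** *For the class $\mathcal H_\beta$, all $K\ge1$ and all small enough $\eta$, with $\nu=\eta/K$,*
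$$\frac{\mathcal C_K(\eta)}K\asymp
\begin{cases}
\nu^{-q/\beta}, & \beta\le2,\\
\nu^{-1/2}, & \beta>2,\ q=1,\\
\nu^{-1}/\log(1/\nu), & \beta>2,\ q=2,\\
\nu^{-1-(q-2)/\beta}, & \beta>2,\ q\ge3.
\end{cases}$$

Smoothness beyond two derivatives is thus worth nothing for scalar data, a logarithm in the plane, and a power of $\nu$ in higher dimension. For $\beta>2$, the hard cases are densities with a quadratic zero at the observation.

### 5.4 High-dimensional binary data

Let $\mathcal Y=\{-1,1\}^q$ and $1\le d\le q$. Consider the densities $f$, relative to the uniform law, that are polynomials of degree at most $d$ and satisfy $\max f\le2f(y^\star)$. Let $\ell=f(y^\star)$.

**Corollary 3.** *For this class and $\eta$ below a universal constant,*
$$\mathcal C_K(\eta)\asymp K\sum_{j\le d}\binom qj,$$
*with constants independent of $q$, $d$, $K$ and $\eta$.*

For fixed $d$ the cost is polynomial in $q$. Waiting for an exact match costs $2^q/Z$ calls per draw.

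## 6 Fixed and random budgets

The rate in Corollary 1 requires a random number of simulations.

**Proposition 1.** *For the class $\mathcal A$ and $K=1$, an $\eta$-accurate sampler that never makes more than $n$ calls must have $n\gtrsim\eta^{-q/(q+4)}$ as $\eta\to0$.*

This applies to importance sampling followed by resampling on a QMC design of fixed size, with any fixed number of repetitions. It also applies to any surrogate trained on $n$ adaptively chosen simulations.

Algorithm 1 already reaches a polylogarithmic cost, and it does not need a uniform bound $A$.

**Proposition 2.** *Suppose that each density $f_\theta$ extends from $(-1,1)^q$ to a zero-free holomorphic function on the unit polydisc, bounded by $M_\theta$, where $\int M_\theta\,p(d\theta)<\infty$. There are a kernel and a height, depending only on $q$ and $\eta$, for which Algorithm 1 returns a draw within $O(\eta)$ of the posterior in total variation. Its expected number of calls is $O(\log^{2q+1}(1/\eta))$ as $\eta\to0$. The constants depend on the model.*

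## 7 Conclusion

Over a convex class, the cost of posterior sampling from a black-box simulator is determined by pairs of laws, and a rejection sampler attains it. Of the two devices studied by Buchholz and Chopin, it is random stopping that changes the order of the worst-case cost, once it is combined with signed kernels.

Theorem 1 is a worst-case statement. A good proposal can still help greatly on a particular model, and methods that control the internal random numbers of the simulator are outside its scope. For a general class, the kernels of Lemma 4 come from a minimax argument and we do not bound the work needed to compute them. In the examples they are explicit.

## Appendix: Proofs

In A.1–A.6, all constants, including those in $O(\cdot)$, are universal.

### A.1 Proof of Lemma 1

The case $\xi=0$ almost surely is trivial. Otherwise the walk $S_n=\xi_1+\dots+\xi_n$ leaves every bounded interval almost surely. Let $I=(0,r)$ and let $B\subset I$ be a Borel set. Substituting $y=x+S_n$ and reversing the order of the increments gives
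$$\begin{aligned}
&\sum_{n\ge1}\int_{x\notin I}\mathbb P(x+S_1,\dots,x+S_{n-1}\in I,\ x+S_n\in B)\,dx\\
&\qquad=\int_B\sum_{n\ge1}\mathbb P(y-S_1,\dots,y-S_{n-1}\in I,\ y-S_n\notin I)\,dy=|B|.
\end{aligned}$$
Thus the excursions into $I$, started from Lebesgue measure outside $I$, have Lebesgue measure as their occupation measure.

Only starting points in $(-1,0]$ and $[r,r+1)$ contribute. The first group gives the walk $X_n$. After the reflection $y\mapsto r-y$, the second gives the walk $X_n'$ driven by $-\xi$. Taking $B=I$ yields $(\mathbb ET_+-1)+(\mathbb ET_--1)=r$.

By the same identity, the excursions that leave $I$ at the top have mass $\int_I\mathbb P(y+\xi\ge r)\,dy=\mathbb E\xi^+$. Since $r\ge1$, almost no path jumps over $I$, so those that entered from below have mass $a_+(r)$. The excursions entering from above have mass $\mathbb E\xi^-$, of which $a_-(r)$ leaves at the bottom. Hence
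$$\mathbb E\xi^+=a_+(r)+\mathbb E\xi^--a_-(r),$$
which is the first identity.

Now assume $\mathbb E\xi^2\le b$. The function $F(x)=(x^+)^2$ satisfies $F(x-\xi)\le F(x)-2x^+\xi+\xi^2$. So $F(X_n')-nb$ is a supermartingale started at $0$. For $r=1$, optional stopping gives $a_-(1)\le b\,\mathbb ET_-\le2b$.

To cross $(0,r)$, the walk $X'$ must first cross $(0,1)$, and it then lies below $2$. Also $\mathbb Ee^{-\xi}\le1-b+\mathbb E\xi^2\le1$, so $e^{X_n'}$ is a supermartingale. The walk therefore goes on to reach $r$ with probability at most $e^{2-r}$. ∎

### A.2 Proof of Lemma 2

We use Theorem 1 of Huber (2016). For known $L>1$ and $\varepsilon\in(0,1)$, it turns a coin of unknown probability $u\le(1-\varepsilon)/L$ into a coin of probability $Lu$, using at most $9.5L/\varepsilon$ flips on average.

Define $\zeta\in\{-1,0,1\}$ as follows. Choose a sign uniformly and run the corresponding walk with $r=1$. Return the sign if the walk crosses, and $0$ otherwise. This uses at most $3/2$ copies of $\xi$ on average, and $\mathbb P(\zeta=\pm1)=a_\pm/2$, where $a_\pm=a_\pm(1)$.

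Draw $\zeta$ and report failure if it is $0$. Otherwise, generate flips by drawing fresh copies of $\zeta$ until one is nonzero and recording whether it is $-1$. By Lemma 1, these flips have probability
$$u=\frac{a_-}{a_++a_-}=\frac{a_-}{b+2a_-}\le\frac25 .$$
Huber's procedure gives a $2u$-coin from at most $95$ flips on average. Report success if that coin fails. The success probability is $\frac12(a_++a_-)(1-2u)=b/2$.

The second stage is entered with probability $\mathbb P(\zeta\ne0)$, and each flip needs $1/\mathbb P(\zeta\ne0)$ copies of $\zeta$ on average. By Wald's identity the total cost is at most $\frac32(1+95)=144$. ∎

### A.3 Proof of Lemma 3

Let $n=\mathbb E_sT$ and $v=\mathbb E_sD^2$, and let $Y_1,Y_2,\dots$ be the draws. On $L^2(R_s)$ define
$$\mathcal L(u)=\mathbb E_s\Big[D\sum_{i\le T}\big(u(Y_i)-R_su\big)\Big].$$
Wald's identities and the Cauchy–Schwarz inequality give
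$$|\mathcal L(u)|\le2n\|u\|_{L^1(R_s)},\qquad |\mathcal L(u)|\le\sqrt{nv}\,\|u\|_{L^2(R_s)}.$$
Hence $\mathcal L(u)=R_s(gu)$ for a function $g$ with $|g|\le2n$ and $R_sg^2\le nv$. Since $P+Q\le4R_s$, we have $Pg^2+Qg^2\le4nv$.

Let $u=d(P-Q)/dR_s$, which is bounded and centred. If $T\le L$, differentiating the product measure gives
$$d:=\frac d{ds}\mathbb E_sD=\mathbb E_s\Big[D\sum_{i\le L}u(Y_i)\Big].$$
The terms with $i>T$ have mean zero, because $D\,\mathbf 1\{T<i\}$ is independent of $Y_i$. So $d=\mathcal L(u)=Pg-Qg$.

If $d\ne0$, using $(\Delta/d)g$ in (1) shows that
$$\lambda\le\max\Big\{\frac{2n\Delta}{|d|},\ \frac{4nv\Delta^2}{d^2\,\ell(P)}\Big\}.$$
Solving for $|d|$ proves the lemma. ∎

### A.4 Proof of the lower bound in Theorem 1

Let $C_0=10^4$ and $\eta\le1/C_0$. Take an $\eta$-accurate sampler with worst-case expected cost $n<\infty$. By Markov's inequality, cutting it off after $\lceil n/\eta\rceil$ calls leaves it $2\eta$-accurate. We work with this truncated sampler.

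Fix a pair with $t=\ell(P)\le2$ and $\Delta\ge\tau_{C_0\eta}(t)$, and write $\lambda=\lambda(P,Q)$. We must show that $n\ge cK\lambda$. Put
$$J=\lceil Kt\rceil,\qquad h=\min\Big\{\frac14,\frac t{\Delta\sqrt J}\Big\},\qquad \sigma=\frac{Kh\Delta}{\sqrt J}.$$
If $h=1/4$, then $\sqrt J\le1+\sqrt{Kt}$ gives $\sigma\ge C_0\eta/4$. Otherwise $J>16$, because $\Delta\le t$, and then $\sigma=Kt/J\ge1/2$. In both cases
$$\sigma\ge C_0\eta/4.\tag{4}$$

*A random model.* Split a set $\Theta_0$ of prior mass $1/2$ into $m$ cells of equal mass. On cell $j$ let $P_\theta=R_{s_j}$, where the $s_j$ are independent and uniform on $[-h,h]$. Outside $\Theta_0$ use a fixed law $P^\circ$ with $\ell(P^\circ)=2$. Every such model has $Z\ge1$ and $\pi(\Theta_0)\le t/2$.

Let $\omega_j$ be the sign of $s_j$. Given $K$ output points, retain the first $J$ that lie in $\Theta_0$, or all of those in $\Theta_0$ if there are fewer. Let $S$ be the set of cells that they occupy. Our test statistic is
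$$\Phi=\operatorname{Im}\prod_{j\in S}\Big(1+\frac{\mathrm i\,\omega_j}{\sqrt J}\Big).$$
The product has modulus at most $(1+1/J)^{J/2}<2$.

*The mean of $\Phi$ is large.* Suppose first that the outputs are exact posterior draws, and let $m\to\infty$. Put $\bar x=(\ell(P)+\ell(Q))/2\in[t/2,t]$. By the law of large numbers,
$$\pi(\Theta_0)\to a=\frac{\bar x}{\bar x+2}\in\Big[\frac t8,\frac t2\Big],$$
and the mean sign of a draw conditioned on $\Theta_0$ tends to $b=h\Delta/(2\bar x)$. The probability that two draws share a cell tends to zero. Therefore
$$\mathbb E\Phi\to\mathbb E\operatorname{Im}\big(1+\mathrm ib/\sqrt J\big)^{N\wedge J},\qquad N\sim\mathrm{Bin}(K,a).$$

Since $b\sqrt J\le1$, for $0\le j\le J$ we have
$$\operatorname{Im}(1+\mathrm ib/\sqrt J)^j\ge\sin\big(j\arctan(b/\sqrt J)\big)\ge\frac{jb}{2\sqrt J}.$$
Also $N\wedge J\ge N-N(N-1)/(2J)$ and $Ka\le J$, so $\mathbb E(N\wedge J)\ge Ka/2\ge Kt/16$. The limit is therefore at least $\sigma/64$.

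Fix $m$ so large that the mean under exact draws is at least $\sigma/65$. For the sampler, $2\eta$-accuracy and (4) then give
$$\mathbb E\Phi\ge\sigma/65-8\eta\ge\sigma/100.\tag{5}$$

*The mean of $\Phi$ is limited by the number of calls.* Telescoping the product gives
$$\Phi=\frac2{\sqrt J}\sum_{j=1}^m\omega_jD_j,\qquad D_j=\frac12\mathbf 1\{j\in S\}\operatorname{Re}\prod_{k\in S,\,k<j}\Big(1+\frac{\mathrm i\,\omega_k}{\sqrt J}\Big).$$
Here $|D_j|\le\mathbf 1\{j\in S\}$, and $D_j$ is a function of the output and of $(s_k)_{k\ne j}$.

Treat these other $s_k$, and the answers to all calls outside cell $j$, as private randomness. Lemma 3 then applies to $H_j(s)=\mathbb E[D_j\mid s_j=s]$, with $T$ the number of calls in cell $j$. Moreover,
$$\mathbb E[\omega_jD_j]=\frac1{2h}\int_0^h\big(H_j(s)-H_j(-s)\big)\,ds\le h\,\mathbb E|H_j'(s_j)|.$$
Summing over $j$ and using the Cauchy–Schwarz inequality,
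$$\mathbb E\Phi\le\frac{4h\Delta}{\sqrt J}\left(\frac n\lambda+\sqrt{\frac{n\,\mathbb E|S|}{\lambda t}}\right).\tag{6}$$

If $Kt\ge1$, then $|S|\le J\le2Kt$. If $Kt<1$, then $J=1$ and $\mathbb E|S|\le Kt/2+2\eta\le2Kt$, because $Kt\ge K\Delta\ge C_0\eta$. With $y=n/(K\lambda)$, (5) and (6) now give
$$\frac1{100}\le4\big(y+\sqrt{2y}\big).$$
So $y$ is bounded below by a universal constant. ∎

### A.5 Proof of Lemma 4

A pair with likelihoods $2$ and $1$ enters the supremum defining $\Lambda_K(\delta)$. By (2), $\Lambda_K(\delta)\ge1/2$, so $\lambda\ge1$.

Choose $P_0\in\mathcal F$ with $\ell(P_0)\le\min\{1,\inf\ell+\nu\}$. Let $t_0$ be the smallest element of $\{2,1,\frac12,\dots\}$ that is at least $\max\{2\ell(P_0),16\nu\}$. Then $t_0\le4\ell(P)+32\nu$ for all $P$. For $t\ge t_0$ we have $\tau(t)=\nu+\sqrt{\delta\nu t}\le t/8$.

Fix a level $t$ and let $\mathcal F_t=\{P\in\mathcal F:\ell(P)\le t\}$. The ball $\mathcal G=\{g\in L^\infty(\mu):|g|\le\lambda\}$ is weak\* compact. For $P,Q,R\in\mathcal F_t$ and $\alpha\in[0,1]$, consider
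$$F(g)=\alpha\big[\ell(P)-\ell(Q)-Pg+Qg-2\tau(t)\big]+(1-\alpha)\big[Rg^2-\lambda t\big].$$
These functions are convex and weak\* lower semicontinuous. They form a convex family, because $\mathcal F_t$ is convex and $\ell$ is affine. For such a family on a compact convex set, the minimax theorem of Fan (1953) gives $\min_g\sup_FF(g)=\sup_F\min_gF(g)$.

We claim that the right side is at most zero. If $\ell(P)-\ell(Q)\le2\tau(t)$, take $g=0$. Otherwise the pair $P'=(P+R)/2$, $Q'=(Q+R)/2$ enters the supremum defining $\Lambda_K(\delta)$. A function $g$ satisfying (1) for this pair has
$$Pg-Qg\ge\ell(P)-\ell(Q),\qquad Rg^2\le P'g^2+Q'g^2\le\lambda t.$$
This proves the claim.

Hence a single $g\in\mathcal G$ has $Rg^2\le\lambda t$ on $\mathcal F_t$, and $\ell(P)-Pg$ has oscillation at most $2\tau(t)$ there. Add to $g$ the midpoint of the range of $\ell(P)-Pg$, whose absolute value is at most $t+\sqrt{\lambda t}\le3\sqrt{\lambda t}$. The resulting function $g_t$ satisfies $|g_t|\le6\lambda$ and
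$$|Pg_t-\ell(P)|\le\tau(t),\qquad Pg_t^2\le16\lambda t\qquad(P\in\mathcal F_t).$$

If $x=\ell(P)>t$, put $s=t/(2x)$. Both $P_0$ and $sP+(1-s)P_0$ lie in $\mathcal F_t$. By linearity, $|Pg_t-x|\le2\tau(t)/s$ and $Pg_t^2\le16\lambda t/s$. The stated bounds follow. ∎

### A.6 Proof of the upper bound in Theorem 1

Use the notation of Lemma 4, with $\delta$ a small universal multiple of $\eta$. If $\Lambda_K(\delta)=\infty$ there is nothing to prove. We build an acceptance coin from draws $Y\sim P$, where $P\in\mathcal F$ is unknown and $x=\ell(P)$.

Call a variable $V$ *admissible* if, for every $P$, it can be simulated with $O(1)$ calls on average and
$$|V|\le C\lambda,\qquad \mathbb EV^2\le C\lambda\,\mathbb EV.$$
For any fixed $B\ge2C$, Lemma 2 applied to $2V/(B\lambda)$ gives a coin of probability $\mathbb EV/(B\lambda)$ at cost $O(1)$. Steps 1–3 use one sufficiently large universal $B$.

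*Step 1: a rough coin.* Let $k=g_{t_0}+t_0$ and $\gamma=Pk$. By Lemma 4,
$$\frac{x+t_0}2\le\gamma\le\frac{3(x+t_0)}2\le48(x+\nu),\qquad |k|\le8\lambda,\qquad Pk^2\le136\lambda\gamma .$$
So $k(Y)$ is admissible, and we obtain a coin of probability $\gamma/(B\lambda)$. Toss it once. If it fails, set $V=0$ and skip Steps 2 and 3.

*Step 2: choosing a level.* Toss the rough coin again until it succeeds. Attach to each of these tosses an independent exponential time of rate $B\lambda$. The total time is exponential with rate $\gamma$. Let $w$ be its reciprocal, so that $G=\gamma/w$ is a standard exponential variable.

Let $t$ be the smallest level that is at least $w$, or $t=2$ if $w>2$. Then
$$\min\{w,2\}\le t\le2w+t_0 .$$
This step costs $O(\lambda/\gamma)$ calls on average.

*Step 3: a random sign.* Condition on $w$ and put
$$V_\pm=\frac\lambda{\lambda+w}\Big(w+k(Y)\pm\frac{g_t(Y)}6\Big).$$
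Lemma 4 gives $|Pg_t|\le x+(t+x)/2\le3(\gamma+w)$. Therefore
$$\mathbb EV_\pm\ge\frac{\lambda(\gamma+w)}{2(\lambda+w)},\qquad
\mathbb EV_\pm^2\le\frac{C\lambda^2\big(w^2+\lambda(\gamma+w)\big)}{(\lambda+w)^2}\le\frac{C\lambda^2(\gamma+w)}{\lambda+w}.$$
Since also $|V_\pm|\le10\lambda$, both variables are admissible.

Now run a Bernoulli race (Dughmi et al., 2017): repeatedly choose a sign uniformly and toss the corresponding coin, until a toss succeeds. The winning sign $\omega$ satisfies
$$\mathbb E[\omega\mid w]=\frac{Pg_t}{6(\gamma+w)} .$$
Each round succeeds with probability $(\gamma+w)/(B(\lambda+w))\ge\gamma/(8B\lambda)$. So this step also costs $O(\lambda/\gamma)$.

Set $V=6B\lambda\omega/\rho$, where $\rho=\mathbb E[G/(1+G)]$ is a universal constant. Steps 2 and 3 are reached with probability $\gamma/(B\lambda)$. Hence $V$ costs $O(1)$ calls on average, and
$$|V|\le C\lambda,\qquad \mathbb EV^2\le C\lambda(x+\nu),\qquad \mathbb EV=\frac1\rho\,\mathbb E\Big[\frac G{1+G}\,Pg_t\Big].\tag{7}$$

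*Step 4: the bias.* The function $\tau$ is increasing and $\tau(t)/t$ is decreasing, so $\tau(u)\le\tau(\gamma)(1+u/\gamma)$ for all $u>0$. Using the bounds on $t$, together with $t_0\le2\gamma$ and $x\le2\gamma$, we obtain
$$\tau(t)\le\tau(\gamma)\Big(3+\frac2G\Big),\qquad \frac{x\,\tau(t)}t\le2\tau(\gamma)(1+G)+\frac{x\,\tau(2)}2 .$$
Both bounds are integrable against the weight $G/(1+G)$. Lemma 4 and (7) thus give $|\mathbb EV-x|\le C(\tau(\gamma)+x\tau(2))$. Since $\gamma\le48(x+\nu)$, there is a universal $C_1\ge1$ with
$$|\mathbb EV-x|\le C_1\Big(\nu+\frac{\delta(\sqrt x+x)}{\sqrt K}\Big)\le2C_1(\nu+\delta x).\tag{8}$$

Take $\delta\le1/(4C_1)$, and put $V'=V+3C_1\nu$ and $\tilde\ell=\mathbb EV'$. Then $\tilde\ell\ge(x+\nu)/2$, so $V'$ is admissible by (7). We obtain a coin of probability $\tilde\ell/(B'\lambda)$ at cost $O(1)$, for a universal $B'$.

*Step 5: rejection sampling.* Propose $\theta\sim p$ and accept with this coin for $P=P_\theta$. An accepted point has law $\tilde\pi\propto\tilde\ell\,p$. Since $\tilde\ell\ge\ell/2$, Wald's identity bounds the cost of a draw by $O(\lambda/Z)$.

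It remains to bound the joint error. By (8), there is a function $\bar\ell$ lying between $\ell$ and $\tilde\ell$ with
$$|\tilde\ell-\bar\ell|\le\frac{4C_1\delta}K,\qquad |\bar\ell-\ell|\le\frac{C_1\delta(\sqrt\ell+\ell)}{\sqrt K}.$$
Let $\bar\pi\propto\bar\ell\,p$. Since $\int\bar\ell\,dp\ge1/2$, the first inequality gives $d_{TV}(\tilde\pi,\bar\pi)\le8C_1\delta/K$. The second gives
$$\int\big(\sqrt{d\bar\pi}-\sqrt{d\pi}\big)^2\le\frac4Z\int\big(\sqrt{\bar\ell}-\sqrt\ell\big)^2dp\le\frac{8C_1^2\delta^2(1+Z)}{KZ}\le\frac{16C_1^2\delta^2}K .$$
Total variation and squared Hellinger distance are both subadditive over products. Hence $d_{TV}(\tilde\pi^{\otimes K},\pi^{\otimes K})\le12C_1\delta$. The choice $\delta=\eta/(16C_1)$ completes the proof. ∎

### A.7 Proof of Corollary 1

Here and below, when a density is specified only on the cube, its remaining mass is assigned to a fixed density $W$ supported outside the cube.

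Let $L_j$ be the orthonormal Legendre polynomials on $[-1,1]$. For $m\ge1$, let $H_m(y)=\sum_{j\le m}L_j(0)L_j(y)$. Integration against $H_m$ evaluates polynomials of degree at most $m$ at zero. We use the classical bounds
$$\int H_m^2=H_m(0)\asymp m,\qquad \sup_{[-1,1]}|H_m|\le Cm,\qquad \sup_{y\in\mathbb C,\,|y|\le1}|H_m(y)|\le C^m .$$
The first follows from $L_{2j}(0)^2\asymp1$ and $L_{2j+1}(0)=0$. The second follows from the uniform boundedness of the $L_j$ on $[-\frac12,\frac12]$, and from the Christoffel–Darboux formula elsewhere. The third follows from the three-term recurrence.

For $0<\rho\le1$, define $g_{m,\rho}(y)=(2/\rho)^q\prod_jH_m(2y_j/\rho)$ on $[-\rho/2,\rho/2]^q$, and zero elsewhere. Suppose a density $f$ is holomorphic and bounded by $M$ on the polydisc of radius $\rho$. By Cauchy's estimates, its Taylor polynomial of degree $m$ in each variable has error $O(2^{-m}M)$ on the support of $g=g_{m,\rho}$. Hence
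$$|g|\le C(m/\rho)^q,\quad \int g^2f\le C(m/\rho)^qM,\quad \int|g|f\le Cm^{q/2}M,\quad \Big|\int gf-f(0)\Big|\le Cm^{q/2}2^{-m}M.\tag{9}$$
Take $\rho=1$, $M=Af(0)$, and $m$ a large multiple of $\log(K/\eta)$. Then $g/z$ satisfies (3) with $\lambda=O(m^q)$.

For the lower bound, put $\varphi(y)=\prod_jH_m(y_j)/H_m(0)$ and $\Delta=3\eta/\sqrt K$. Let $Q$ and $P$ have densities $z$ and $z(1+\Delta\varphi)$ on the cube. If $m$ is a small multiple of $\log(1/\Delta)$, then $\Delta|\varphi|\le\min\{A-1,1/2\}$ on the polydisc, so both laws lie in $\mathcal A$. The pair enters $\Lambda_K(\eta)$, and
$$\chi(P,Q)\le C\Delta^2\int\varphi^2\le C\Delta^2m^{-q}.$$
By (2), $\Lambda_K(\eta)\gtrsim m^q\asymp\log^q(K/\eta)$. Theorem 1 gives the result. ∎

### A.8 Proof of Corollary 2

*Upper bounds.* We verify (3), omitting the fixed factor $1/z$. The uniform kernel on $[-\epsilon,\epsilon]^q$ has bias $O(\epsilon^{\beta\wedge2})$ and satisfies $Pg^2=(2\epsilon)^{-q}Pg$. Taking $\epsilon=c\nu^{1/(\beta\wedge2)}$ settles the cases $\beta\le2$ and $q=1$.

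For $\beta>2$, choose a bounded even function $H$ supported on $\{1/2<|y|\le1\}$, with integral one and with vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. A polynomial restricted to this shell will do. The kernel $H_\epsilon=\epsilon^{-q}H(\cdot/\epsilon)$ has bias $O(\epsilon^\beta)$. For every even $g$ supported in the cube, Taylor's formula gives
$$\int g^2f\le f(0)\int g^2+C\int g^2|y|^2 .$$

For $q\ge3$, take $g=H_\epsilon$ with $\epsilon=c\nu^{1/\beta}$. Then (3) holds with $\lambda=O(\epsilon^{2-q}/\nu)$.

For $q=2$, let $g$ be the average of the $H_\epsilon$ over the $J\asymp\log(1/\nu)$ dyadic values of $\epsilon$ in $[\sqrt\nu,c\nu^{1/\beta}]$. Their supports are disjoint, so
$$|g|\le\frac C{\nu J},\qquad \int g^2\le\frac C{\nu J^2},\qquad \int g^2|y|^2\le\frac CJ .$$
Thus (3) holds with $\lambda=O(1/(\nu J))$.

*Lower bounds.* Let $\varphi$ be smooth and supported in the unit ball, with $0\le\varphi\le1$ and $\varphi(0)=1$. Let $\epsilon=C\nu^{1/\beta}$ with $C$ large. On the cube, give $Q$ the density $a|y|^2$ and $P$ the density $a|y|^2+4z\nu\,\varphi(y/\epsilon)$, where $a\ge0$ is a small constant. Both laws lie in $\mathcal H_\beta$. The pair enters $\Lambda_K(\eta)$, because $\Delta=\ell(P)=4\nu\ge\tau_\eta(4\nu)$.

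For $\beta\le2$, we have $\|P-Q\|_1=O(\nu\epsilon^q)$, and (2) gives $\lambda(P,Q)\gtrsim\epsilon^{-q}$. For $\beta>2$, take $a>0$. Then
$$\chi(P,Q)\le C\nu^2\int_{|y|\le\epsilon}\frac{dy}{|y|^2+\nu}.$$
The integral is $O(\nu^{-1/2})$ for $q=1$, $O(\log(1/\nu))$ for $q=2$, and $O(\epsilon^{q-2})$ for $q\ge3$. The second term of (2) and Theorem 1 give the stated rates. ∎

### A.9 Proof of Corollary 3

Let $D=\sum_{j\le d}\binom qj\ge2$ and $g(y)=\sum_{|S|\le d}\prod_{j\in S}y_jy_j^\star$. Orthonormality of the monomials gives $Pg=\ell(P)$ and $Pg^2\le2D\ell(P)$. Also $|g|\le D$. So (3) holds with $\lambda=2D$.

Conversely, the densities $1+(g-1)/(D-1)$ and $1$ belong to the class and have likelihoods $2$ and $1$. They satisfy $\chi\le1/(D-1)$, so (2) gives $\lambda(P,Q)\ge(D-1)/2$. Apply Theorem 1. ∎

### A.10 Proof of Proposition 1

We may assume $n\ge2$ and $n\eta\le1$. Consider the model equal to $P$ on a set $\Theta_0$ of prior mass $1/2$, and to a fixed law of likelihood $2$ elsewhere. The probability that the output lies in $\Theta_0$ can be written as $\int\psi\,dP^{\otimes n}$, with $\psi\in[0,1]$ symmetric and independent of $P$. It is within $\eta$ of $\ell(P)/(\ell(P)+2)$.

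Take $P=(1-u)W+uF$. Here $F$ is a probability density on the cube, proportional either to $1$ or to $1+(A-1)|y|^2/q$. These laws lie in $\mathcal A$. Expanding the product measure gives
$$\sum_{j=0}^n\binom nju^j(1-u)^{n-j}b_j=\frac{uF(0)}{2z}+O(u^2+\eta),\qquad b_j=\int\psi\,dF^{\otimes j}\,dW^{\otimes(n-j)}\ge0 .$$
Taking $u=0$ gives $b_0\le\eta$. At $u=1/n$ the sum is $O(1/n)$, and so $b_1=O(1/n)$.

At $u=s/n$ with $0<s\le1$, the $j$th term is at most $4s^j$ times its value at $u=1/n$. The terms with $j\ge2$ therefore total $O(s^2/n)$, and the term $j=1$ equals $sb_1+O(s^2/n)$. Choosing $s=\sqrt{n\eta}$ yields
$$2zn\,b_1=F(0)+O(\sqrt{n\eta}).$$

The left side is $\int gF$, where $g(y)=2zn\int\psi(y,\cdot)\,dW^{\otimes(n-1)}$ takes values in $[0,2zn]$. The two choices of $F$ show that, on the cube,
$$\int g=1+O(\sqrt{n\eta}),\qquad \int g\,|y|^2=O(\sqrt{n\eta}).$$
If $n\eta$ exceeds a small constant, the claim is immediate. Otherwise $\int g\ge1/2$, and the bound $0\le g\le2zn$ forces $\int g|y|^2\gtrsim n^{-2/q}$. Hence $n\eta\gtrsim n^{-4/q}$, which is the claim. ∎

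### A.11 Proof of Proposition 2

Let $L=\log(1/\eta)$, $\rho=1/(8L)$, $m=\lceil4L\rceil$ and $r=L+2$. Run Algorithm 1 with $k=g_{m,\rho}/\lambda$, where $\lambda=C(m/\rho)^q$ and $C$ is large and depends only on $q$. Let $a(\theta)$ be the acceptance probability at $\theta$.

The function $\log(M_\theta/|f_\theta|)$ is nonnegative and harmonic on each complex line through the origin. Harnack's inequality gives, on the polydisc of radius $\rho$,
$$|f_\theta|\le f_\theta(0)^{1-2\rho}M_\theta^{2\rho}\le\sqrt e\,\max\{f_\theta(0),\eta^2M_\theta\}.$$

Suppose $f_\theta(0)\ge\eta^2M_\theta$. For small $\eta$, (9) gives $\lambda P_\theta k=f_\theta(0)(1+O(\eta))$ and $P_\theta k^2\le P_\theta k$. By Lemma 1, $\lambda a(\theta)=f_\theta(0)(1+O(\eta))$.

Suppose instead that $f_\theta(0)<\eta^2M_\theta$. Acceptance requires the first step to enter $(0,r)$, so (9) gives
$$\lambda a(\theta)\le\lambda P_\theta|k|=O(m^{q/2}\eta^2M_\theta).$$

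In both cases $|\lambda a(\theta)-f_\theta(0)|=O(\eta M_\theta)$, uniformly in $\theta$. Integrating against the prior bounds the total variation error by $O(\eta)$. The expected number of proposals is $O(\lambda)$, and each costs at most $r+1$ calls on average. The total is $O(L^{2q+1})$. ∎
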